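\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\alg}{\textsc{Audit-LQR}}
\DeclareMathOperator{\Tr}{Tr}

\title{Dynamic Regret Minimization for Linear Systems\\ that React to Their Controller}
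\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Linear Quadratic Regulator (LQR) whose unknown matrices drift in response to past states and inputs, as they do when a plant wears, heats up, or moves its operating point. The known optimal bounds on dynamic regret require the parameter path to be fixed in advance. We show that the optimal rates $\tO(\sqrt T+V^{2/5}T^{3/5})$ and $\tO(\sqrt{ST})$ remain attainable when the path depends arbitrarily on the past. Here $V$ is the realized total variation, $S$ is the realized number of constant pieces, and the controller knows neither. Our controller occasionally applies inputs of size $T^{1/4}$, and we prove that this is necessary. More generally, we determine the trade-off between peak input and adaptivity. If the controller may incur regret $H$ on a stationary plant and may use inputs of size $U$, the additional regret is, up to logarithmic factors,
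\[
\frac TH\,\min\Big\{S,\ V^{1/2}H^{1/4},\ \sqrt H/U\Big\}.
\]
The lower bound holds near every stabilizable system with $A\neq0$, for a plant with a single hidden wear variable. In particular, every controller with near-optimal stationary regret and polylogarithmic peaks incurs regret $\tilde\Omega(T^{5/8})$, rather than $T^{3/5}$, on some plant with $V\le1$.
\end{abstract}

\section{Introduction}

We consider the control of the linear system
\begin{equation}\label{eq:dyn}
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t=1,\dots,T,
\end{equation}
with state $x_t\in\RR^n$, input $u_t\in\RR^d$, Gaussian noise $w_t$, and known cost $c(x,u)=x^\top Qx+u^\top Ru$. The matrices $\Theta_t=[A_t\ B_t]$ are unknown. Following Luo, Gupta and Kolar \cite{LGK}, we measure performance by the dynamic regret
\[
\Reg(T)=\sum_{t=1}^T\big(c(x_t,u_t)-J^*(\Theta_t)\big),
\]
where $J^*(\Theta)$ is the optimal average cost when the dynamics are frozen at $\Theta$. Let $V=\sum_{t<T}\norm{\Theta_{t+1}-\Theta_t}_F$, and let $S\ge1$ be the number of constant pieces of the path. The algorithm \textsc{Dyn-LQR} of \cite{LGK} knows neither quantity and has expected regret $\tO(\Phi)$, where
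\begin{equation}\label{eq:Phi}
\Phi:=\sqrt T+\min\big\{V^{2/5}T^{3/5},\ \sqrt{ST}\big\}.
\end{equation}
The same paper shows that both rates are optimal.

That theory takes the path $\{\Theta_t\}$ to be fixed before control begins. In many of the applications that motivate it, however, the controller is one of the causes of the drift. An actuator heats up and wears according to how it is driven. The operating point of a nonlinear plant moves with the inputs. An economy adjusts to the policy applied to it. A common model for these situations is
\begin{equation}\label{eq:hidden}
x_{t+1}=A(s_t)x_t+B(s_t)u_t+w_t,\qquad s_{t+1}=F(s_t,x_t,u_t,w_t),
\end{equation}
with a hidden state $s_t$ and unknown maps $A,B,F$. We call a plant \emph{reactive} if $\Theta_t$ may depend on everything that happened before $u_t$ is chosen. Then $V$ and $S$ are random, and the controller influences them.

Reactive drift undermines the standard way of adapting to unknown variation. That method starts a testing phase at a random time and treats what it sees as representative. A reactive plant can change because it is being tested. We ask whether the rate \eqref{eq:Phi} survives.

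The answer depends on how large an input the controller may apply. Let $H\ge\sqrt T$ be the regret we accept on a plant that never changes, and let $U$ be the largest allowed probe. Define
\begin{equation}\label{eq:Pi}
\Pi(H,U;V,S):=\frac TH\,\min\Big\{S,\ V^{1/2}H^{1/4},\ \frac{\sqrt H}{U}\Big\}.
\end{equation}
Our algorithm \alg\ guarantees, on every reactive plant and with high probability,
\[
\Reg(T)=\tO\big(H+\Phi+\Pi(H,U;V,S)\big)
\]
(Theorem~\ref{thm:upper}). Conversely, no controller with stationary regret $H$ and peak $U$ can avoid the term $\Pi$ (Theorem~\ref{thm:lower}). These bounds have three consequences.
\begin{itemize}[itemsep=1pt]
\item With $U\asymp T^{1/4}$, the regret is $\tO(\Phi)$. So the optimal rates extend to all reactive plants, including \eqref{eq:hidden}. No polynomially smaller peak suffices.
\item With a smaller peak, the best guarantee of the form $\tO(H+V^{2/5}T^{3/5})$ has $H=T^{4/7}U^{-2/7}$. The best guarantee of the form $\tO(H+\sqrt{ST})$ has $H=(T/U)^{2/3}$.
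\item If $\Theta_t$ may also depend on the current input $u_t$, then $\tO(\Phi)$ is unattainable for every peak.
\end{itemize}
The upper bound holds under the stabilization assumption of \cite{LGK}. When the drift is slow on average, it needs no stabilizing controllers at all.

\paragraph{Technical challenges and novelty:}
\begin{enumerate}[itemsep=1pt]
\item \emph{A test that the plant cannot react to.} We compress a testing phase into a single step. A probe of amplitude $a$ reveals an error of size about $1/a$ in $B_t$. If such probes occur with probability $p/a^2$ for each dyadic $a$, then an error of size $\delta$ is exposed at rate about $p\delta^2$. This is proportional to the regret it causes, because the LQR cost is locally quadratic. The controller can therefore measure its own regret by counting large residuals.
\item \emph{Drift that is correlated with the noise.} Errors below $1/U$ can only be detected by pooling many probes, and the plant can respond to the noise in the earlier ones. We use bounded, smooth statistics of block sums and show that the plant must spend variation in order to bias them. This gives the term $V^{1/2}H^{1/4}$.
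\item \emph{A lower bound from wear.} Our hard plant is of the form \eqref{eq:hidden}. Its parameters are a fixed function of a clock that advances with time and with probing energy. Testing harder speeds up the clock, so each disturbance passes before it can be detected.
\end{enumerate}

\paragraph{Paper Outline:} Section~\ref{sec:related} reviews earlier work, and Sections~\ref{sec:stat} and~\ref{sec:model} set up the problem. Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:est} states its estimation guarantees. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds. The remaining proofs are in the appendices.

\paragraph{Notation:} We write $\norm{\cdot}$ for Euclidean and operator norms, $\norm{x}_P^2=x^\top Px$, $z_t=(x_t,u_t)$, $\Delta_t=\norm{\Theta_{t+1}-\Theta_t}_F$, and $L=\log T$. The constants $C,c>0$ depend only on $n,d,Q,R$ and the objects in Assumptions~\ref{as:set} and~\ref{as:fall}. They may change from line to line, and $T$ is assumed larger than such a constant. Both $X\lesssim Y$ and $X=\tO(Y)$ mean $X\le CL^CY$.

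\section{Related Work}\label{sec:related}

\paragraph{Learning and control of stationary LQR:} Regret $\tO(\sqrt T)$ is attained by optimism \cite{AS} and by certainty equivalence \cite{MTR}, and it is optimal \cite{CCK,SF}. Our lower bound perturbs the system in the direction used by Simchowitz and Foster \cite{SF}. Occasional probing goes back to Lai and Wei \cite{LW}, and Chen and Hazan \cite{CH} use very large inputs for identification. Constraints on the state and input are treated for stationary systems in, for example, \cite{HJA}.

\paragraph{Control under unknown time-varying dynamics:} The closest work is \cite{LGK}. We take from it the benchmark, the rate \eqref{eq:Phi}, and the two-threshold rule for calling a stabilizing policy. Minasyan et al.\ \cite{MGSH} allow adversarial disturbances, with all data fixed in advance. They reduce identification to tracking a vector from costly random samples, and we use that view too. Yu, Gupta and Wierman \cite{YGW} and Bartos et al.\ \cite{BKDZ} prove pathwise stability, without regret bounds. Madhusudanarao and Singh \cite{MS} obtain logarithmic regret for piecewise stationary minimum-variance control, in a setting where changes are visible without probing.

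\paragraph{Dynamic regret for bandits:} Adaptation to unknown non-stationarity through randomly timed tests was developed in \cite{AGO,CLLW,WL} for oblivious environments. Marinov and Zimmert \cite{MZ} show that adaptation to the number of switches is impossible against an adaptive adversary. Their adversary ends a phase once the learner has explored a set number of times. Our wear clock is a version of this idea, and the term $TS/H$ in \eqref{eq:Pi} is the analogue of their trade-off. The other two terms, and the disappearance of the penalty at $U=T^{1/4}$, have no counterpart there. Rumi et al.\ \cite{RJCV} obtain parameter-free switching regret for linear bandits with unconstrained actions, by a different method.

\paragraph{Estimation of changing sequences:} Our tracker attains the rate known for forecasting sequences of bounded variation \cite{BW}. Estimating the error of an estimator is the basic device behind adaptive confidence sets \cite{RV}. Our lower bound uses the second moment method for mixtures \cite{IS}. We use the online learner of Zhang, Lu and Zhou \cite{ZLZ} as a subroutine.

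\section{Preliminaries -- Stationary LQR}\label{sec:stat}

Let $Q,R\succ0$ and let the noise have covariance $I_n$. For a stabilizable $\Theta=[A\ B]$, the Riccati solution $P=P^*(\Theta)$ and the optimal gain $K=K^*(\Theta)$ satisfy
\begin{equation}\label{eq:ric}
P=Q+K^\top RK+(A+BK)^\top P(A+BK),\qquad RK+B^\top P(A+BK)=0,
\end{equation}
and $J^*(\Theta)=\Tr P$. Completing the square gives
\begin{equation}\label{eq:square}
c(x,u)+\norm{Ax+Bu}_P^2=\norm{x}_P^2+\norm{u-Kx}^2_{R+B^\top PB}.
\end{equation}
It is standard, by the implicit function theorem, that $P^*$ and $K^*$ are smooth on the open set of stabilizable pairs.

\begin{lemma}\label{lem:lqr}
Let $\cM$ be a compact set of stabilizable pairs. Then $P^*$ and $K^*$ are bounded and Lipschitz on $\cM$. Moreover, there are $\epsilon_0>0$ and $\rho_0<1$ such that
\[
\norm{(A'+B'K)x}_{P^*(\Theta'')}\le\rho_0\norm{x}_{P^*(\Theta)}
\]
whenever $\Theta,\Theta',\Theta''\in\cM$ and the norms of $\Theta'-\Theta$, $\Theta''-\Theta$ and $K-K^*(\Theta)$ are at most $\epsilon_0$.
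\end{lemma}
\begin{proof}
A locally Lipschitz map is Lipschitz on a compact set. When the three differences vanish, \eqref{eq:ric} bounds the squared left side by $\norm x_P^2-x^\top Qx\le(1-c)\norm x_P^2$. The general case follows by uniform continuity, since $P\succeq Q$.
\end{proof}

\section{Model and Preliminaries -- Reactive LQR}\label{sec:model}

We take $x_1=0$. Step $t$ proceeds as follows.
\begin{enumerate}[itemsep=0pt]
\item The plant selects $\Theta_t$, using its own randomness and the entire past. The past includes $x_t$ and the controller's earlier random choices. Let $\cF_t$ be the $\sigma$-field of everything so far.
\item The controller, which has seen $x_1,\dots,x_t$, draws fresh randomness and selects $u_t$. Let $\cG_t\supseteq\cF_t$ include these choices.
\item The noise $w_t\sim\cN(0,I_n)$ is drawn independently of $\cG_t$, and the state follows \eqref{eq:dyn}.
\end{enumerate}
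A known covariance $\psi^2I_n$ reduces to this case by scaling. We write $P_t=P^*(\Theta_t)$ and $K_t^*=K^*(\Theta_t)$.

\begin{assumption}\label{as:set}
Every $\Theta_t$ lies in a known compact set $\cM$ of stabilizable pairs.
\end{assumption}

Set $\Theta_u=1+\max_{\cM}\norm\Theta_F$. Since $V\le CS\le CT$, we have
\begin{equation}\label{eq:small}
V\le C\sqrt{T(1+V)}\le C\Phi .
\end{equation}

\begin{assumption}\label{as:fall}
The controller has a causal \emph{fallback policy} and constants $\kappa\ge1$, $\rho<1$ with the following property. If the policy is run from any time $s$ to any time $t$, then
\[
\norm{x_t}\le\kappa\Big(\rho^{t-s}\norm{x_s}+\max_{s\le j<t}\norm{w_j}\Big),\qquad \norm{u_t}\le\kappa\norm{x_t}.
\]
The policy may use $\cF_t$-measurable advice at time $t$.
\end{assumption}

Both assumptions hold in the setting of \cite{LGK}. Known bounds on $\norm{\Theta}$ and $\norm{P^*(\Theta)}$ define a compact set, and their sequentially strongly stabilizing gains form a fallback policy. If the drift is slow on average, the controller can build its own fallback by cycling through finitely many gains, in the manner of \cite{FB}.

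\begin{proposition}\label{prop:fall}
There is $\epsilon_1>0$, depending only on $\cM,Q,R$, with the following property. If $\sum_{j=s}^{t-1}\Delta_j\le\epsilon_1(t-s)+D$ for all $s<t$, then Assumption~\ref{as:fall} holds without advice, with $\kappa=Ce^{CD}$.
\end{proposition}

The proof is in Appendix~\ref{app:fall}.

\paragraph{The benchmark:} Regret is evaluated along the realized path of parameters. By \eqref{eq:decomp} below, it measures how far the inputs are from those of a controller that is told $\Theta_t$. One cannot compete with the path that a different controller would have produced. Indeed, a plant may jump once and permanently to a cheap or an expensive model according to the sign of $u_1$.

\section{Algorithm \alg}\label{sec:alg}

The inputs are $T$, a budget $H\in[\sqrt T,T]$, and a power of two $U\in[1,T^{1/4}]$. Set
\[
\bar w=\sqrt n+\sqrt{20L},\qquad x_\ell=2\kappa\bar w,\qquad x_u=C_ux_\ell,\qquad\lambda=C_\lambda L,
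\]
where first $C_u$ and then $C_\lambda$ is chosen to be a sufficiently large constant. Gaussian concentration gives $\PP(\norm{w_t}>\bar w)\le T^{-10}$.

\paragraph{Active steps and epochs.} Step $t$ is \emph{active} if $\norm{x_t}\le\theta_t$. Here $\theta_t=x_u$ if $t=1$ or step $t-1$ was active, and $\theta_t=x_\ell$ otherwise. Let $\cA$ be the set of active steps. On each maximal run of inactive steps, the algorithm plays the fallback policy and collects no data.

Time is divided into epochs with budgets $h=H,2H,4H,\dots$. In an epoch with budget $h$, the probing rate is $p=h/(8dT)$. An epoch with $h\ge T$ never ends, so always $h<2T$.

\paragraph{Control and probing.} The algorithm keeps estimates $\hat A_t$ and $\hat B_t$, and a predictor $\tilde\Theta_t$. At an active step it does the following.
\begin{enumerate}[itemsep=1pt]
\item Let $\hat\Theta_t$ be a point of $\cM$ nearest to $[\hat A_t\ \hat B_t]$ in Frobenius norm. Set $K_t=K^*(\hat\Theta_t)$ and $\bar z_t=(x_t,K_tx_t)$.
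\item Select at most one \emph{probe}. The probe $(j,a)\in\{1,\dots,d\}\times\{1,2,4,\dots,U\}$ is selected with probability $p/a^2$. These probabilities sum to at most $1/3$.
\item If no probe is selected, set $a_t=0$ and play $u_t=K_tx_t$. Otherwise set $a_t=a$, draw a uniform sign $\chi_t$, play $u_t=K_tx_t+\chi_tae_j$, and record $Y_t=\chi_t(x_{t+1}-\tilde\Theta_t\bar z_t)$.
\item Update the estimates and run the tests described below.
\end{enumerate}
Write $\nu_t=(\Theta_t-\tilde\Theta_t)\bar z_t$ for the prediction error and $\xi_t=\chi_tw_t$. A probe returns
\begin{equation}\label{eq:Y}
Y_t=aB_te_j+\chi_t\nu_t+\xi_t .
\end{equation}
Given $\cF_t$ and $(j,a)$, the vectors $B_te_j$ and $\nu_t$ are fixed, while $\chi_t$ and $\xi_t\sim\cN(0,I_n)$ are independent.

\paragraph{The predictor and the estimate of $A_t$.} The matrices $\tilde\Theta_t$ and $\hat A_t$ are the iterates of two copies of the online learner of \cite{ZLZ} (Lemma~\ref{lem:ader}). Each works on the Frobenius ball of radius $\Theta_u$ with gradient bound $CL$, and neither is ever restarted. Their losses are
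\[
\ell_t(\Theta)=\norm{x_{t+1}-\Theta\bar z_t}^2\,\one\{t\in\cA,\ a_t=0\},\qquad
\ell'_t(A)=\norm{Ax_t+\hat B_tK_tx_t-\tilde\Theta_t\bar z_t}^2\,\one\{t\in\cA\}.
\]
In particular, $\norm{\nu_t}\le C\sqrt L$ at every active step.

\paragraph{The estimate of $B_t$.} Each column $j$ has its own tracker and statistics, which are reset at the start of each epoch. Its estimate $\hat b=\hat B_te_j$ starts at $0$. Number the \emph{unit probes} $(j,1)$ of the epoch by $i=1,2,\dots$. For an interval $I$ of these indices, let $\bar Y_I$ be the average observation.

After unit probe $i$, the tracker looks for an interval $I$ that ends at $i$, contains no earlier alarm, and satisfies
\[
\norm{\bar Y_I-\hat b}>6\lambda/\sqrt{|I|}.
\]
If there is one, it raises an \emph{alarm} at $i$ and calls the shortest such $I$ the \emph{witness}. It then replaces $\hat b$ by the projection of $\bar Y_I$ onto the ball of radius $\Theta_u$.

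\paragraph{The tests.} For $y\in\RR^n$ and $\xi\sim\cN(0,I_n)$, let
\[
\phi(y)=1-2^{n/2}e^{-\norm y^2/2},\qquad g(y)=\E\phi(y+\xi)=1-e^{-\norm y^2/4}\asymp\min\{1,\norm y^2\}.
\]
The function $\phi$ and its first two derivatives are bounded. Each column keeps three kinds of statistics.
\begin{itemize}[itemsep=1pt]
\item $N$ is the number of alarms.
\item $W$ is a sum over all probes of the column. A probe of amplitude $a<U$ adds $\one\{\norm{Y_t-a\hat b}>\lambda\}$, and a probe of amplitude $U$ adds $\phi(Y_t-U\hat b)$. Here $\hat b$ is the estimate before the probe.
\item For each power of two $k\le h$, cut the unit probes into consecutive \emph{blocks} of length $k$. Then $Z_k$ is the sum over completed blocks $I$ of $\phi\big(\sqrt k(\bar Y_I-\hat b_I)\big)$, where $\hat b_I$ is the estimate before the first probe of $I$.
\end{itemize}
If $h<T$, the epoch ends as soon as some column has
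\begin{equation}\label{eq:tests}
N>\frac{h^2}T,\qquad\text{or}\qquad W>\frac{h^2}T+\frac{\lambda\sqrt h}{U},\qquad\text{or}\qquad Z_k>\frac{h^2}T+\lambda\sqrt{\frac hk}\ \text{ for some }k.
\end{equation}

\section{Estimation Error under Reactive Drift}\label{sec:est}

The lemmas of this section and the next hold simultaneously on one event of probability at least $1-T^{-4}$. On this event $\max_t\norm{w_t}\le\bar w$, and all of the $O(T^2L)$ applications of the martingale bounds in Lemma~\ref{lem:mart} succeed. The proofs for this section are in Appendix~\ref{app:est}.

Prediction needs no exploration, and the error in $A_t$ is controlled by the error in $B_t$.

\begin{lemma}\label{lem:pred}
The total prediction error satisfies $\cP:=\sum_{t\in\cA}\norm{\nu_t}^2\lesssim\Phi$. Moreover,
\[
\sum_{t\in\cA}\norm{\hat A_t-A_t}_F^2\lesssim\Phi+\sum_{t\in\cA}\norm{\hat B_t-B_t}_F^2 .
\]
\end{lemma}

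Now fix an epoch with budget $h$ and a column $j$. Evaluate all statistics after the last step of the epoch. Define
\[
\mu_t=(B_t-\hat B_t)e_j,\qquad r=p\sum_{t}\norm{\mu_t}^2,\qquad\Gamma=1+\min\{S,\ h^{1/3}V^{2/3}\},
\]
where the sum runs over the active steps of the epoch. For an interval $J$ of unit probe indices, let $N_J$ be the number of alarms in $J$. Let $v_J$ be the total variation of the true column along the probes in $J$. A subscript $i$ refers to the time of the $i$th unit probe.

\begin{lemma}[Tracking]\label{lem:track}
We have $N\lesssim\Gamma$ and $r\lesssim\Gamma$. For every interval $J$ of unit probe indices,
\begin{equation}\label{eq:local}
\sum_{i\in J}\norm{\mu_i}^2\lesssim1+N_J+\min\{S,\ |J|^{1/3}v_J^{2/3}\}.
\end{equation}
\end{lemma}

If $V$ or $S$ were known, we could stop here and choose $h$ to balance the probing cost $h$ against the error $\Gamma/p$. Since they are unknown, the controller has to estimate $r$. The next two lemmas show that $W$ and $Z_k$ do this. In each, the first inequality limits false detections and the second limits undetected error.

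\begin{lemma}[Single probes]\label{lem:W}
\[
W\le\frac{\lambda\sqrt h}U+\tO(\Gamma+p\cP),\qquad r\lesssim \max\{W,0\}+\frac{\sqrt h}U+p\cP .
\]
\end{lemma}

\begin{lemma}[Blocks]\label{lem:Z}
For every power of two $k\le h$,
\[
Z_k\le\lambda\sqrt{h/k}+\tO(\Gamma+p\cP),\qquad r\lesssim \max\{Z_k,0\}+N+\sqrt{h/k}+V\sqrt k+p\cP .
\]
\end{lemma}

In the last bound, $\sqrt{h/k}$ is the sampling noise of $h/k$ blocks. The term $V\sqrt k$ is what the plant can hide by moving inside blocks.

\section{Regret Upper Bound for \alg}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:set} and~\ref{as:fall} hold. On every reactive plant, with probability at least $1-T^{-4}$, \alg\ satisfies
\[
\max_{t\le T}\norm{(x_t,u_t)}\le C\big(U+\sqrt{\log T}\big)\qquad\text{and}\qquad
\Reg(T)\lesssim H+\Phi+\Pi(H,U;V,S),
\]
where $V$ and $S$ take their realized values. The regret bound also holds with expectations taken on both sides.
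\end{theorem}

\begin{corollary}\label{cor:upper}
Without knowledge of $V$ or $S$, \alg\ has regret
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\tO(\Phi)$, if $H=\sqrt T$ and $U>T^{1/4}/2$;
\item $\tO(H+V^{2/5}T^{3/5})$, if $H=T^{4/7}U^{-2/7}$;
\item $\tO(H+\sqrt{ST})$, if $H=(T/U)^{2/3}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), use the third term of the minimum in \eqref{eq:Pi}. For (ii), bound the minimum by $(V^{1/2}H^{1/4})^{4/5}(\sqrt H/U)^{1/5}$. For (iii), bound it by $S^{1/2}(\sqrt H/U)^{1/2}$.
\end{proof}

Since $4/7<3/5$, unit probes already give the rate $V^{2/5}T^{3/5}$ for all $V\ge1$. The cost of using only unit probes is regret $T^{4/7}$ on stationary plants.

\subsection{Regret Decomposition}

Apply \eqref{eq:square} with the true $\Theta_t$, substitute $\Theta_tz_t=x_{t+1}-w_t$, and sum over $t$. For every controller this gives the pathwise identity
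\begin{equation}\label{eq:decomp}
\begin{split}
\Reg(T)={}&\sum_{t=1}^T\norm{u_t-K_t^*x_t}^2_{R+B_t^\top P_tB_t}+\sum_{t=2}^Tx_t^\top(P_t-P_{t-1})x_t-\norm{x_{T+1}}_{P_T}^2\\
&+\sum_{t=1}^T\big(2w_t^\top P_t\Theta_tz_t+w_t^\top P_tw_t-\Tr P_t\big).
\end{split}
\end{equation}
The last sum is a martingale, because $\Theta_t$ and $z_t$ are $\cG_t$-measurable. Define the gain error, the probing energy and the fallback energy by
\[
\cD=\sum_{t\in\cA}\norm{K_t-K_t^*}^2,\qquad\cE=\sum_{t\in\cA}a_t^2,\qquad\cX=\sum_{t\notin\cA}\norm{x_t}^2.
\]

\begin{lemma}\label{lem:reg}
$\Reg(T)\lesssim\cD+\cE+V+\sqrt T$.
\end{lemma}
\begin{proof}
We first bound $\cX$. Suppose the fallback is called at time $s$. Step $s-1$ was active, so $\norm{x_s}\le C(\sqrt L+a_{s-1})$. Every step $t$ of the call has $\norm{x_t}>2\kappa\bar w$, so Assumption~\ref{as:fall} gives $\norm{x_t}\le2\kappa\rho^{t-s}\norm{x_s}$. The call therefore adds at most $C(L+a_{s-1}^2)$ to $\cX$.

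The call is preceded by a maximal run of active steps, which starts with $\norm x\le x_\ell$. Suppose that every step $t$ of this run has $a_t=0$, $\norm{K_t-K_t^*}\le\epsilon_0$ and $\Delta_t\le\epsilon_0$. Then Lemma~\ref{lem:lqr} gives $\norm{x_{t+1}}_{P_{t+1}}\le\rho_0\norm{x_t}_{P_t}+C\bar w$ throughout the run. Hence $\norm{x_s}\le C(x_\ell+\bar w)\le x_u$ by the choice of $C_u$, a contradiction. So there are at most $\cE+\cD/\epsilon_0^2+V/\epsilon_0$ calls, and $\cX\lesssim\cD+\cE+V$.

Now we bound the terms of \eqref{eq:decomp}. The first sum is at most $C(L\cD+\cE+\cX)$, and the second is at most $C(LV+\cX)$. Apply Lemma~\ref{lem:mart}(b) with $\eta=T^{-1/2}$ to the linear and quadratic parts of the martingale. Since $\sum_t\norm{z_t}^2\lesssim T+\cE+\cX$, the martingale is $\tO(\sqrt T+\cE+\cX)$.
\end{proof}

\subsection{Bounding the Budgets of the Epochs}

\begin{lemma}\label{lem:budget}
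Every epoch has $h\lesssim H+\Phi$. Consequently $\cE\lesssim H+\Phi$.
\end{lemma}
\begin{proof}
It suffices to show that $h\lesssim\Phi$ for an epoch ended by \eqref{eq:tests}. Whichever test fired, Lemmas~\ref{lem:pred}--\ref{lem:Z} give
\[
\frac{h^2}T\lesssim\Gamma+p\cP\lesssim1+\min\{S,\ h^{1/3}V^{2/3}\}+\frac hT\Phi .
\]
According to which of the three terms is largest, we get $h\lesssim\sqrt T$, or $h\lesssim\min\{\sqrt{ST},V^{2/5}T^{3/5}\}$, or $h\lesssim\Phi$.

At an active step, $\E[a_t^2\mid\cF_t]=dp(1+\log_2U)\lesssim h/T$, and $a_t^2\le U^2\le H$. Lemma~\ref{lem:mart}(a) now bounds $\cE$.
\end{proof}

\subsection{Bounding the Total Estimation Error}

\begin{lemma}\label{lem:total}
$\cD\lesssim H+\Phi+\Pi(H,U;V,S)$.
\end{lemma}
\begin{proof}
Fix a column and an epoch with $h<T$. Each statistic grows by at most $1$ in a step, so it ends the epoch at most $1$ above its threshold. Since $h^2/T\ge1$, Lemmas~\ref{lem:track}--\ref{lem:Z} give
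\[
r\lesssim\frac{h^2}T+p\cP+\min\Big\{S,\ \frac{\sqrt h}U,\ \min_k\big(\sqrt{h/k}+V\sqrt k\big)\Big\}.
\]
If $V\le\sqrt h$, take $k$ to be the largest power of two not exceeding $\min\{h,\sqrt h/V\}$. The inner minimum is then at most $C(1+V^{1/2}h^{1/4})$. If $V>\sqrt h$, then already $\sqrt h/U\le V^{1/2}h^{1/4}$. In both cases, dividing by $p$ gives
\[
\sum_t\norm{\mu_t}^2\lesssim h+\Phi+\Pi(h,U;V,S).
\]
This also holds if $h\ge T$, because $\mu_t$ is bounded.

The function $\Pi$ decreases in its first argument. Sum over the $d$ columns and the $O(L)$ epochs, and use Lemma~\ref{lem:budget}. This bounds $\sum_{\cA}\norm{\hat B_t-B_t}_F^2$ by the claimed quantity, and Lemma~\ref{lem:pred} does the same for $\hat A_t$. Finally, $\norm{\hat\Theta_t-\Theta_t}_F\le2\norm{[\hat A_t\ \hat B_t]-\Theta_t}_F$, and $K^*$ is Lipschitz on $\cM$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
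The regret bound follows from Lemmas~\ref{lem:reg}--\ref{lem:total} and \eqref{eq:small}. On every sample path, the threshold rule and Assumption~\ref{as:fall} give
\[
\max_t\norm{z_t}\le C\big(U+\sqrt L+\max_t\norm{w_t}\big).
\]
This proves the peak bound. It also shows that the total cost has second moment at most $CT^3$. By Cauchy--Schwarz, the failure event contributes at most $C$ to the expected regret.
\end{proof}

\section{Regret Lower Bounds}\label{sec:lower}

The rates in $\Phi$ are unavoidable even for oblivious drift \cite{CCK,LGK}. We now show that $\Pi$ is unavoidable for reactive drift.

\paragraph{Instance.} Fix any stabilizable \emph{nominal plant} $[A\ B]$ with $A\ne0$. Let $K$ be its optimal gain and $P$ its Riccati solution, and set $A_K=A+BK$. By \eqref{eq:ric}, $A=(I+BR^{-1}B^\top P)A_K$, so $A_K\neq0$. Choose a unit vector $f$ with $f^\top PA_K\ne0$, and put
\[
\Theta(\beta)=\big[\,A-\beta fe_1^\top K\quad B+\beta fe_1^\top\,\big],\qquad\sigma_t=e_1^\top(u_t-Kx_t).
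\]
Then $\Theta(\beta)z_t=Ax_t+Bu_t+\beta\sigma_tf$. The gain $K$ produces the same stable closed loop for every $\beta$. So Assumptions~\ref{as:set} and~\ref{as:fall} hold with $\cM=\{\Theta(\beta):|\beta|\le1\}$ and the fallback $u=Kx$.

A \emph{wear plant} is specified by two rates $\alpha_0,\alpha_1>0$ and a fixed \emph{profile} $\beta(0),\beta(1),\dots$. It evolves by
\begin{equation}\label{eq:wear}
\Theta_t=\Theta\big(\beta(\lfloor s_t\rfloor)\big),\qquad s_{t+1}=s_t+\alpha_0+\alpha_1\sigma_t^2,\qquad s_1=0 .
\end{equation}
Thus the plant follows a predetermined course, and it moves faster when driven away from its nominal feedback law.

\begin{theorem}\label{thm:lower}
Let $\sqrt T\le H\le T$, $U\ge1$, $\bar V\ge0$ and $\bar S\ge1$. Consider any randomized controller with $\E\Reg(T)\le H$ on the nominal plant.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Suppose that, on the nominal plant, $\max_t\norm{u_t-Kx_t}\le U$ with probability at least $1/2$. Then there is a wear plant, with $V\le\bar V$ and $S\le\bar S$ on every path, on which
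\[
\E\Reg(T)\ge c\,\Pi(H,U;\bar V,\bar S)-C\sqrt T\log T .
\]
\item If $\Theta_t$ may also depend on $u_t$, then some plant with $V\le\bar V$ and $S\le\bar S$ forces the same bound with $U=1$, without any assumption on the size of the inputs.
\end{enumerate}
\end{theorem}

A bound on $\norm{(x_t,u_t)}$ implies the hypothesis of (a), up to a constant factor. So (a) matches Theorem~\ref{thm:upper} up to logarithmic factors and the additive allowance $H$.

The proof is in Appendix~\ref{app:lower}. Its idea is to cut the range of the clock into $m^2$ slots, each of which admits probing energy about $H/m^2$. We perturb $m$ of the slots by $\delta\approx m/\sqrt H$. A single slot then carries only a small constant amount of information, and the perturbed slots are too sparse to be detected collectively. They occupy time about $T/m$ and cost $\delta^2T/m\approx mT/H$. The construction fails only when one input can exceed the energy of a slot, that is, when $m>\sqrt H/U$.

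\begin{corollary}\label{cor:lower}
Let $U\le T^{1/4}$, and let a controller satisfy the hypotheses of Theorem~\ref{thm:lower}(a). If its expected regret is $\tO(H+\bar V^{2/5}T^{3/5})$ whenever $V\le\bar V$, for all $\bar V$, then $H=\tilde\Omega(T^{4/7}U^{-2/7})$. If it is $\tO(H+\sqrt{\bar ST})$ whenever $S\le\bar S$, for all $\bar S$, then $H=\tilde\Omega((T/U)^{2/3})$. In either case, $H=\tO(\sqrt T)$ requires $U=\tilde\Omega(T^{1/4})$.
\end{corollary}
\begin{proof}
Take $\bar V=\sqrt H/U^2$ and $\bar S=\sqrt H/U$, so that $\Pi=T/(U\sqrt H)$. If $\Pi\lesssim H$, then $H\gtrsim(T/U)^{2/3}\ge T^{4/7}U^{-2/7}$. Otherwise the theorem forces $\Pi\lesssim\bar V^{2/5}T^{3/5}$ in the first case and $\Pi\lesssim\sqrt{\bar ST}$ in the second. Rearranging gives the claims.
\end{proof}

\paragraph{Necessity of Large Probes.} Take $H=\tO(\sqrt T)$ and $U=\tO(1)$. Theorem~\ref{thm:lower} gives a wear plant with $V\le1$ and regret $\tilde\Omega(T^{5/8})$, where \eqref{eq:Phi} would give $T^{3/5}$. It gives another with $S\le T^{1/4}$ and regret $\tilde\Omega(T^{3/4})$, where \eqref{eq:Phi} would give $T^{5/8}$. This applies to \textsc{Dyn-LQR}, whose exploration noise has bounded variance and whose state threshold is polylogarithmic. No other schedule of such probes can repair it.

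\section{Concluding Thoughts}

When the drift is fixed in advance, the optimal regret can be attained with small probes. When the drift responds to the controller, it also matters how quickly the probing energy can be delivered. Formula \eqref{eq:Pi} gives the resulting cost of an actuator limit, and so quantifies one aspect of the safe exploration question raised in \cite{LGK}.

\paragraph{Open Questions.} We have not optimized logarithmic factors or the dependence on dimension, and the projection onto $\cM$ need not be a convex problem. The statistic $\phi$ uses the known Gaussian law of the noise, and the trade-off for small $U$ may differ when that law is unknown. For plants that react to the current input, we have only the lower bound of Theorem~\ref{thm:lower}(b).

\begin{thebibliography}{99}\small
\bibitem{AS} Y.~Abbasi-Yadkori and C.~Szepesv\'ari. Regret bounds for the adaptive control of linear quadratic systems. COLT, 2011.
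\bibitem{AGO} P.~Auer, P.~Gajane, and R.~Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
\bibitem{BW} D.~Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. NeurIPS, 2019.
\bibitem{BKDZ} M.~Bartos, J.~K\"ohler, F.~D\"orfler, and M.~N. Zeilinger. Stability of certainty-equivalent adaptive LQR for linear systems with unknown time-varying parameters. arXiv:2511.08236.
\bibitem{CCK} A.~Cassel, A.~Cohen, and T.~Koren. Logarithmic regret for learning linear quadratic regulators efficiently. ICML, 2020.
\bibitem{CH} X.~Chen and E.~Hazan. Black-box control for linear dynamical systems. COLT, 2021.
\bibitem{CLLW} Y.~Chen, C.-W. Lee, H.~Luo, and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal, and parameter-free. COLT, 2019.
\bibitem{FB} M.~Fu and B.~R. Barmish. Adaptive stabilization of linear systems via switching control. \emph{IEEE Trans. Automat. Control}, 1986.
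\bibitem{HJA} S.~Hutchinson, N.~Jiang, and M.~Alizadeh. Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator. arXiv:2604.22158.
\bibitem{IS} Y.~Ingster and I.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{LW} T.~L. Lai and C.-Z. Wei. Asymptotically efficient self-tuning regulators. \emph{SIAM J. Control Optim.}, 1987.
\bibitem{LGK} Y.~Luo, V.~Gupta, and M.~Kolar. Dynamic regret minimization for control of non-stationary linear dynamical systems. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 6(1), 2022. arXiv:2111.03772.
\bibitem{MS} A.~Ch. Madhusudanarao and R.~Singh. Logarithmic regret via passive change detection in piecewise-stationary self-tuning regulation. arXiv:2610.10250.
\bibitem{MTR} H.~Mania, S.~Tu, and B.~Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS, 2019.
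\bibitem{MZ} T.~Marinov and J.~Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
\bibitem{MGSH} E.~Minasyan, P.~Gradu, M.~Simchowitz, and E.~Hazan. Online control of unknown time-varying dynamical systems. NeurIPS, 2021.
\bibitem{RV} J.~Robins and A.~van der Vaart. Adaptive nonparametric confidence sets. \emph{Ann. Statist.}, 2006.
\bibitem{RJCV} A.~Rumi, A.~Jacobsen, N.~Cesa-Bianchi, and F.~Vitale. Parameter-free dynamic regret for unconstrained linear bandits. arXiv:2603.25916.
\bibitem{SF} M.~Simchowitz and D.~Foster. Naive exploration is optimal for online LQR. ICML, 2020.
\bibitem{WL} C.-Y. Wei and H.~Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT, 2021.
\bibitem{YGW} J.~Yu, V.~Gupta, and A.~Wierman. Online adversarial stabilization of unknown linear time-varying systems. arXiv:2304.02878.
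\bibitem{ZLZ} L.~Zhang, S.~Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.
\end{thebibliography}

\appendix

\section{Basic Lemmas}

\begin{lemma}\label{lem:mart}
Let $X_1,X_2,\dots$ be adapted to a filtration, and let $\bar X_t$ be the conditional mean of $X_t$ given the past. Each statement holds with probability at least $1-2T^{-10}$, simultaneously for all partial sums.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $0\le X_t\le b$, then $\frac12\sum\bar X_t-10bL\le\sum X_t\le2\sum\bar X_t+10bL$.
\item Fix $\eta>0$. If $e^{\pm\eta(X_t-\bar X_t)}$ has conditional mean at most $e^{\eta^2\tau_t^2/2}$ for predictable $\tau_t$, then
$|\sum(X_t-\bar X_t)|\le\frac\eta2\sum\tau_t^2+10L/\eta$.
In particular, for conditionally $\tau_t^2$-sub-Gaussian increments and fixed $v$, the left side is at most $\sqrt{20vL}$ as long as $\sum\tau_t^2\le v$.
\end{enumerate}
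\end{lemma}
\begin{proof}
Apply Ville's inequality to the exponential supermartingales. For (a), use $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.
\end{proof}

\begin{lemma}[{\cite[Theorem 4]{ZLZ}}]\label{lem:ader}
Fix $T$, $G$, and a Euclidean ball of diameter $D$ about the origin. There is a deterministic online algorithm with iterates $y_t$ in the ball and the following guarantee. For all convex losses $\ell_t$ with gradients bounded by $G$ on the ball, and all points $y_1^*,\dots,y_T^*$ of the ball,
\[
\sum_t\ell_t(y_t)-\sum_t\ell_t(y_t^*)\le CG\sqrt{T\Big(D^2+D\sum_{t<T}\norm{y_{t+1}^*-y_t^*}\Big)}.
\]
\end{lemma}

This guarantee is pathwise, so it applies when the comparators are reactive.

\begin{lemma}\label{lem:anti}
Let $x\sim\cN(\bar x,I_n)$ and $\theta\ge\bar w$. For every matrix $E$,
\[
\E\big[\norm{Ex}^2\one\{\norm x\le\theta\}\big]\ge c\,\theta^{-2}\norm E^2\big(\PP(\norm x\le\theta)-T^{-10}\big).
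\]
\end{lemma}
\begin{proof}
If $\norm{\bar x}>2\theta$, the right side is not positive. Otherwise, choose a unit vector $f$ with $\norm{Ex}\ge\norm E\,|f^\top x|$ for all $x$. Let $G$ be the part of the ball $\{\norm x\le\theta\}$ where $|f^\top x|\le1/(3\theta)$.

The map $x\mapsto(1-\theta^{-2})x+f/\theta$ sends $G$ into the rest of the ball, and its Jacobian is at least $c$. It moves points by at most $2/\theta$, so it changes the log-density by at most $6$. Hence the rest of the ball has probability at least $c\,\PP(G)$, and therefore at least $c\,\PP(\norm x\le\theta)$. On it, $\norm{Ex}\ge\norm E/(3\theta)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:fall}}\label{app:fall}

Take an $\epsilon_0/2$-net of $\cM$ with $q$ points, and list their optimal gains. The policy works in frames of a constant length $\ell$ and uses one gain in each frame. A frame \emph{fails} if it does not at least halve the norm of the state. After a failure, the policy moves cyclically to the next gain.

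Let $\omega=\max_{s\le j<t}\norm{w_j}$, and let $x$ be the state at the start of a frame. Call the frame \emph{matched} if all its parameters are within $\epsilon_0$ of the net point in use. By Lemma~\ref{lem:lqr}, we can fix $\ell$ and then $\Lambda\ge1$ so that, up to time $t$:
\begin{itemize}[itemsep=0pt]
\item every state of a frame, including the one it ends in, has norm at most $\Lambda(\norm x+\omega)$;
\item a matched frame ends with norm at most $\norm x/4+\Lambda\omega$.
\end{itemize}
Call a frame \emph{large} if $\norm x>4\Lambda\omega$. A large frame multiplies the norm by at most $2\Lambda$, and a large matched frame does not fail.

Consider $k$ consecutive large frames, of which $F$ fail. Any $q$ successive failures use all the gains. They must therefore span variation more than $\epsilon_0/2$, since otherwise one of them would be matched. So $F\le q\big(1+2(\epsilon_1\ell k+D)/\epsilon_0\big)$. For small $\epsilon_1$, the $k$ frames multiply the norm by at most
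\[
2^{-k}(4\Lambda)^F\le Ce^{CD}2^{-k/2}.
\]
Apply this to the maximal, possibly empty, run of large frames that ends with the last frame completed by time $t$. That run begins either at time $s$ or at a state of norm at most $C\omega$. The remaining partial frame costs a constant factor. Finally, the gains are bounded, so $\norm{u_t}\le C\norm{x_t}$. \qed

\section{Proofs of the Estimation Error Bounds}\label{app:est}

\subsection{Proof of Lemma~\ref{lem:pred}}

At an active step without a probe, $\ell_t(\tilde\Theta_t)-\ell_t(\Theta_t)=\norm{\nu_t}^2+2\nu_t^\top w_t$. Lemma~\ref{lem:ader} bounds the sum of the left sides by $\tO(\sqrt{T(1+V)})$. Lemma~\ref{lem:mart}(b) bounds the sum of the cross terms by $\tO(\sqrt T)$ in absolute value. Given $\cF_t$, an active step has no probe with probability at least $2/3$. So Lemma~\ref{lem:mart}(a) and \eqref{eq:small} give
\[
\cP\lesssim1+\sum_{t\in\cA:\,a_t=0}\norm{\nu_t}^2\lesssim\Phi .
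\]

For $t\in\cA$ we have
\[
\ell_t'(A_t)=\norm{\nu_t+(\hat B_t-B_t)K_tx_t}^2,\qquad\norm{(\hat A_t-A_t)x_t}^2\le2\ell'_t(\hat A_t)+2\ell'_t(A_t).
\]
Lemma~\ref{lem:ader} therefore gives
\begin{equation}\label{eq:Ax}
\sum_{t\in\cA}\norm{(\hat A_t-A_t)x_t}^2\lesssim\Phi+\sum_{t\in\cA}\norm{\hat B_t-B_t}_F^2 .
\end{equation}

It remains to remove the factor $x_t$. For $t\ge2$, put $E_t=\hat A_t-A_{t-1}$. The loss $\ell'_{t-1}$ does not involve $w_{t-1}$, so $E_t$ and $\theta_t$ are $\cG_{t-1}$-measurable. Given $\cG_{t-1}$, the state $x_t$ is Gaussian with covariance $I_n$. Apply Lemma~\ref{lem:mart}(a) to both sides of Lemma~\ref{lem:anti} to obtain
\[
\sum_{t\in\cA,\,t\ge2}\norm{E_t}^2\lesssim1+\sum_{t\in\cA,\,t\ge2}\norm{E_tx_t}^2.
\]
Replacing $A_{t-1}$ by $A_t$ on both sides adds $\tO(\sum_t\Delta_t^2)=\tO(V)$. Now use \eqref{eq:Ax}. \qed

\subsection{Sampling bounds}

Fix an epoch and a column. For sums over probes, we condition on $\cF_t$ and the selected pair $(j,a)$, but not on the sign. Terms for probes that never occur are set to zero.

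By Lemma~\ref{lem:mart}(a), there are at most $2pT/a^2+10L$ probes of amplitude $a$. Since $h\ge\sqrt T\ge U^2$, there are at most $h$ unit probes and at most $CLh/U^2$ probes of amplitude $U$. The same lemma gives
\begin{equation}\label{eq:samp}
r\le2\sum_i\norm{\mu_i}^2+CL,\qquad\sum_{\text{probes of amplitude }a}\norm{\nu_t}^2\le2p\cP+CL^2 .
\end{equation}
Each coordinate of $\chi_i\nu_i+\xi_i$ is conditionally centered and $CL$-sub-Gaussian. By Lemma~\ref{lem:mart}(b) and the choice of $C_\lambda$, every interval $I$ of unit probe indices satisfies
\begin{equation}\label{eq:noise}
\Big\lVert\sum_{i\in I}(\chi_i\nu_i+\xi_i)\Big\rVert\le\lambda\sqrt{|I|}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:track}}

Let $b_i$ be the true column at unit probe $i$. Call an interval $J$ \emph{quiet} if $v_J\sqrt{|J|}\le1$. Subintervals of a quiet interval are quiet. If $J$ is quiet, then \eqref{eq:Y} and \eqref{eq:noise} give
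\begin{equation}\label{eq:quiet}
\norm{\bar Y_I-b_i}\le2\lambda/\sqrt{|I|}\qquad\text{for all intervals }I\subseteq J\text{ and all }i\in J .
\end{equation}

Cut an arbitrary interval $J$ greedily into maximal quiet pieces. For a piece $I$ other than the last, let $v_I^+$ be its variation including the step to the next index. Then $v_I^+>(2|I|)^{-1/2}$, and these variations sum to at most $v_J$. By H\"older's inequality, the number of such pieces is at most
\[
\sum_I(2|I|)^{1/3}(v_I^+)^{2/3}\le(2|J|)^{1/3}v_J^{2/3}.
\]
Each of them also accounts for a distinct change of $\Theta_t$. So $J$ has at most $1+\min\{S,(2|J|)^{1/3}v_J^{2/3}\}$ pieces.

\emph{Alarms.} Apply this partition to all unit probes, which gives $O(\Gamma)$ pieces. Witnesses are disjoint, so $O(\Gamma)$ of them cross a boundary between pieces. Let $I,I'$ be successive witnesses inside one piece. Projection onto the ball does not increase the distance to any $b_i$. So \eqref{eq:quiet} and the alarm rule give
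\[
\frac{6\lambda}{\sqrt{|I'|}}<\frac{2\lambda}{\sqrt{|I'|}}+\frac{2\lambda}{\sqrt{|I|}},
\]
that is, $|I'|>4|I|$. A piece therefore contains $O(L)$ witnesses, and $N\lesssim\Gamma$.

\emph{Error.} Delete the alarm indices from the quiet pieces of $J$. This creates at most $N_J$ additional intervals. On each resulting interval $I$, the estimate is constant and no alarm is raised at the last index. By \eqref{eq:quiet}, $\norm{\mu_i}\le8\lambda/\sqrt{|I|}$ on $I$, so $I$ contributes at most $64\lambda^2$. Each deleted index contributes at most $4\Theta_u^2$. This proves \eqref{eq:local}. Taking $J$ to be all unit probes gives $\sum_i\norm{\mu_i}^2\lesssim\Gamma$, and \eqref{eq:samp} gives $r\lesssim\Gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:W}}

Define $W^\circ$ like $W$, except that a probe of amplitude $U$ adds $g(U\mu_t)$. By \eqref{eq:Y}, the conditional mean of the actual increment at such a probe is
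\[
\tfrac12\big(g(U\mu_t+\nu_t)+g(U\mu_t-\nu_t)\big)=g(U\mu_t)+O(\norm{\nu_t}^2).
\]
These increments are bounded, and there are at most $CLh/U^2$ of them. Lemma~\ref{lem:mart}(b) and \eqref{eq:samp} give
\begin{equation}\label{eq:WW}
|W-W^\circ|\le\lambda\sqrt h/U+\tO(1+p\cP).
\end{equation}

At an active step, the increment of $W^\circ$ lies in $[0,1]$. Its mean given $\cF_t$ is
\[
m_t=\sum_{a<U}\frac p{a^2}\,\PP\big(\norm{a\mu_t+\chi\nu_t+\xi}>\lambda\mid\cF_t\big)+\frac p{U^2}\,g(U\mu_t),
\]
where $\chi$ is a fresh sign and $\xi$ is a fresh standard Gaussian vector. We have $\norm{\chi\nu_t+\xi}\le\lambda/2$ except with probability $T^{-10}$. So the probability in the sum is at most $\one\{a\norm{\mu_t}>\lambda/2\}+T^{-10}$, and $m_t\lesssim p\norm{\mu_t}^2+T^{-10}$.

We claim that also $m_t\ge cp\norm{\mu_t}^2/\lambda^2$. If $U\norm{\mu_t}\le4\lambda$, the last term of $m_t$ suffices. Otherwise, let $a$ be the least power of two with $a\norm{\mu_t}\ge2\lambda$. Since $\norm{\mu_t}\le2\Theta_u\le\lambda$, we have $2\le a<4\lambda/\norm{\mu_t}<U$. The probability for this $a$ is at least $1/2$, which proves the claim.

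Lemma~\ref{lem:mart}(a) now gives $W^\circ\lesssim1+r$ and $r\lesssim1+W^\circ$. Combine these with \eqref{eq:WW} and $r\lesssim\Gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:Z}}

For a block $I$, let $\mu_I$ be the error at its first probe. Summing over completed blocks, set
\[
G_k=\sum_Ig(\sqrt k\mu_I),\qquad D_k=\sum_I\min\{1,\sqrt k\,v_I\}.
\]
Since $(h/k)^{1/3}(V\sqrt k)^{2/3}=h^{1/3}V^{2/3}$, we have
\begin{equation}\label{eq:Dk}
D_k\le\min\{S,\ h/k,\ V\sqrt k\}\le\Gamma .
\end{equation}

\emph{Step 1: $Z_k$ is close to $G_k$.} Number the probes of a block $I$ from $1$ to $k$, and put
\[
y_l=\sqrt k\mu_I+\frac1{\sqrt k}\sum_{i\le l}(\chi_i\nu_i+\xi_i).
\]
However the plant reacts, $\norm{\sqrt k(\bar Y_I-\hat b_I)-y_k}\le\sqrt k\,v_I$. So replacing each term of $Z_k$ by $\phi(y_k)$ changes the sum by at most $CD_k$.

We compare $\phi(y_k)$ with $g(y_0)$ by Lindeberg's replacement argument. Let $\phi_s(y)=\E\phi(y+\sqrt s\,\xi)$, and define
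\[
X_l=\phi_{1-l/k}(y_l)-\phi_{1-(l-1)/k}(y_{l-1}),\qquad\text{so that}\qquad\sum_{l=1}^kX_l=\phi(y_k)-g(\sqrt k\mu_I).
\]
Put $s=1-(l-1)/k$. Integrating first over $\xi_l$ and then over $\chi_l$ shows that the conditional mean of $X_l$ is
\[
\tfrac12\phi_s\big(y_{l-1}+\nu_l/\sqrt k\big)+\tfrac12\phi_s\big(y_{l-1}-\nu_l/\sqrt k\big)-\phi_s(y_{l-1})=O(\norm{\nu_l}^2/k).
\]
The functions $\phi_s$ are uniformly Lipschitz, so the centered increment is conditionally $(CL/k)$-sub-Gaussian. Apply Lemma~\ref{lem:mart}(b) to these increments over all blocks, which contain at most $h$ probes in total. With \eqref{eq:samp}, this gives
\begin{equation}\label{eq:ZG}
|Z_k-G_k|\le\lambda\sqrt{h/k}+CD_k+\tO(1+p\cP).
\end{equation}

\emph{Step 2: the first inequality.} Call a block \emph{clean} if it is completed, quiet, and free of alarms. At most $1+N+D_k$ blocks are not clean. On a clean block, $\norm{\mu_i-\mu_I}\le v_I$ and $kv_I^2\le\sqrt k\,v_I\le1$. Therefore
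\begin{equation}\label{eq:clean}
k\norm{\mu_I}^2\le2\sum_{i\in I}\norm{\mu_i}^2+2\sqrt k\,v_I,\qquad
\sum_{i\in I}\norm{\mu_i}^2\le2k\norm{\mu_I}^2+2\sqrt k\,v_I .
\end{equation}
The first of these gives $G_k\le C\big(1+N+D_k+\sum_i\norm{\mu_i}^2\big)\lesssim\Gamma$. Now \eqref{eq:Dk} and \eqref{eq:ZG} bound $Z_k$ as claimed.

\emph{Step 3: the second inequality.} By \eqref{eq:local}, every block satisfies $\sum_{i\in I}\norm{\mu_i}^2\lesssim1+N_I+\sqrt k\,v_I$. So the blocks that are not clean contribute $\tO(1+N+V\sqrt k)$ in total. A clean block contributes $\tO(1)$. Combining this with the second bound in \eqref{eq:clean}, we get for a clean block
\[
\sum_{i\in I}\norm{\mu_i}^2\lesssim\min\{1,k\norm{\mu_I}^2\}+\sqrt k\,v_I\lesssim g(\sqrt k\mu_I)+\sqrt k\,v_I .
\]
Hence $\sum_i\norm{\mu_i}^2\lesssim1+N+V\sqrt k+G_k$. The claim follows from \eqref{eq:samp}, \eqref{eq:Dk} and \eqref{eq:ZG}. \qed

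\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We start with two lemmas. The first is the derivative computation of \cite{SF}.

\begin{lemma}\label{lem:sep}
Let $K(\beta)=K^*(\Theta(\beta))$. Then $\norm{K(\delta)-K(-\delta)}\ge c\delta$ for all sufficiently small $\delta>0$.
\end{lemma}
\begin{proof}
The gain $K$ has cost matrix $P$ on every $\Theta(\beta)$. So $P^*(\Theta(\beta))\preceq P$, with equality at $\beta=0$, and its derivative at $0$ vanishes. The optimal closed loop is $A_K+(B+\beta fe_1^\top)(K(\beta)-K)$. Differentiating the second equation of \eqref{eq:ric} at $0$ gives
\[
(R+B^\top PB)K'(0)=-e_1f^\top PA_K\ne0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:conv}
There is $\delta_0>0$ with the following property. Let $\Theta_t=\Theta(\beta_t)$, where $\beta_t$ is $\cG_t$-measurable, satisfies $|\beta_t|\le\delta_0$, and changes at most $2m$ times. If $\E\Reg(T)\le T$, then
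\[
c\,\E\sum_{t\le T/2}\norm{u_t-K_t^*x_t}^2\le\E\Reg(T)+C(\sqrt T+mL).
\]
\end{lemma}
\begin{proof}
Let $\tilde u_t=u_t-K_t^*x_t$. The expected total cost is at most $CT$. So there is a deterministic $T'\in[T-2\sqrt T,T-1]$ with $\E\norm{x_{T'+1}}^2\le C\sqrt T$. Costs are nonnegative, so $\Reg(T)\ge\Reg(T')-C\sqrt T$. Applying \eqref{eq:decomp} at $T'$ gives
\[
\E\Reg(T)\ge c\,\E\sum_{t\le T'}\norm{\tilde u_t}^2-C\delta_0\,\E\sum_{t\le T':\,\beta_t\ne\beta_{t-1}}\norm{x_t}^2-C\sqrt T .
\]
For small $\delta_0$, Lemma~\ref{lem:lqr} shows that every $A_t+B_tK_t^*$ contracts the $P$-norm by the factor $\rho_0$. Hence $\norm{x_t}\le C\max_s\norm{w_s}+C\sum_{s<t}\rho_0^{t-s-1}\norm{\tilde u_s}$. By Young's convolution inequality, the sum over change times has expectation at most $CmL+C\,\E\sum_{t\le T'}\norm{\tilde u_t}^2$. For small $\delta_0$, the second part is absorbed by the leading term.
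\end{proof}

\paragraph{Step 1: the instance.} Let
\[
m=\Big\lfloor\min\big\{(\bar S-1)/2,\ \bar V^{1/2}H^{1/4},\ \sqrt H/U\big\}\Big\rfloor,
\]
with $U=1$ in part (b). If $m=0$, then $\Pi\le3\sqrt T$, and the zero profile proves the claim by Lemma~\ref{lem:conv}. So assume $m\ge1$. Then $\Pi\le5mT/H$ and $m^2\le H\le T$.

Let $\PP_0$ and $\E_0$ refer to the nominal plant. By Lemma~\ref{lem:conv}, there is a constant $C_1\ge1$ with
\begin{equation}\label{eq:energy}
\E_0\sum_{t\le T/2}\sigma_t^2\le C_1H/200 .
\end{equation}
In \eqref{eq:wear}, take $\alpha_0=m^2/T$ and $\alpha_1=m^2/(C_1H)$. Let $\delta^2=\gamma\alpha_1/2$, where $\gamma\le10^{-3}$ is a small constant. Since $\delta^2\le\gamma$, we may assume that Lemmas~\ref{lem:sep} and~\ref{lem:conv} apply to $\delta$.

\emph{Slot} $j$ is the set of times with $\lfloor s_t\rfloor=j$. The clock is a function of the observed history and does not depend on the profile. Split the slots $0,\dots,m^2-1$ into $m$ consecutive \emph{groups} of $m$ slots. Independently in each group, choose one slot and one sign uniformly at random. Give that slot the profile value $\pm\delta$, and set all other values to zero.

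Call step $t$ \emph{loud} if $\alpha_1\sigma_t^2>1$. A loud step is the last step of its slot. For part (a) we use the wear plant with the profile just described. For part (b) we use the same plant, except that $\Theta_t=\Theta(0)$ at loud steps. In both cases the parameter is non-nominal on at most $m$ intervals of time, and constant on each. So on every path $S\le2m+1\le\bar S$ and, for small $\gamma$,
\[
V\le Cm\delta\le m^2/\sqrt H\le\bar V.
\]

Let $\bar\sigma_t=\sigma_t\one\{t\text{ is not loud}\}$. The clock advances by less than $1$ between the first and last steps of a slot. Therefore each slot satisfies
\begin{equation}\label{eq:slot}
\#\{\text{steps in the slot}\}\le\frac{2T}{m^2},\qquad\delta^2\sum_{t\text{ in the slot}}\bar\sigma_t^2\le\gamma .
\end{equation}

\paragraph{Step 2: likelihood ratios.} Under $\PP_0$, the residual $\omega_t=f^\top(x_{t+1}-Ax_t-Bu_t)$ is standard normal and independent of $\cG_t$. For a slot $j$ and a sign $\chi$, define the $\PP_0$-martingale
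\[
\Lambda_t^{j,\chi}=\exp\sum_{l<t,\ l\text{ in slot }j}\Big(\chi\delta\bar\sigma_l\omega_l-\tfrac12\delta^2\bar\sigma_l^2\Big).
\]
Condition on the history up to the first time the clock is at least $j$. The final value $\Lambda_{T+1}^{j,\chi}$ then has mean $1$. Its square is the corresponding martingale for $2\delta$ multiplied by $\exp(\delta^2\sum\bar\sigma_l^2)$. By \eqref{eq:slot}, its conditional variance is at most $e^\gamma-1\le2\gamma$. Kolmogorov's maximal inequality gives
\begin{equation}\label{eq:one}
\PP_0\Big(\min_{t,\chi}\Lambda_t^{j,\chi}<\tfrac12\Big)\le16\gamma .
\end{equation}

Let $\bar\Lambda_i$ be the average of $\Lambda^{j,\chi}_{T+1}$ over the slots of group $i$ and the two signs. Then $\bar\Lambda_i-1$ is the average of $m$ martingale differences, one for each slot. Given the history up to the start of the group, $\bar\Lambda_i$ therefore has mean $1$ and second moment at most $1+2\gamma/m$. So $M_i=\prod_{i'<i}\bar\Lambda_{i'}$ is a martingale with variance at most $e^{2\gamma}-1\le4\gamma$, and
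\begin{equation}\label{eq:all}
\PP_0\Big(\min_iM_i<\tfrac12\Big)\le16\gamma .
\end{equation}

\paragraph{Step 3: many steps are ambiguous.} By Lemma~\ref{lem:sep}, and because $x_t$ is conditionally Gaussian with covariance $I_n$, there is $c_1>0$ such that
\[
\PP_0\big(\norm{(K(\delta)-K(-\delta))x_t}\ge c_1\delta\big)\ge0.99\qquad(t\ge2).
\]
Call a time $t\in[2,T/2]$ \emph{ambiguous} if all of the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Step $t$ is not loud. In part (a), no earlier step is loud either.
\item $s_t<m^2$, so that $t$ lies in some slot $j$ of some group $i$.
\item $M_i\ge1/2$.
\item $\Lambda_t^{j,+}\ge1/2$ and $\Lambda_t^{j,-}\ge1/2$.
\item $\norm{(K(\delta)-K(-\delta))x_t}\ge c_1\delta$.
\end{enumerate}
This event is determined by $(x_1,u_1,\dots,x_t,u_t)$.

We count the failures under $\PP_0$. In part (a) we have $\alpha_1U^2\le1$, so (i) fails at each time with probability at most $1/2$. In part (b), \eqref{eq:energy} shows that (i) fails at no more than $m^2/200\le T/200$ times in expectation. In both parts, (i) removes at most $T/4$ times in expectation.

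By \eqref{eq:energy} and Markov's inequality, (ii) fails with probability at most $0.01$. Condition (v) also fails with probability at most $0.01$, and \eqref{eq:all} handles (iii). By \eqref{eq:slot} and \eqref{eq:one}, condition (iv) removes at most $32\gamma T$ times in expectation. Therefore
\begin{equation}\label{eq:amb}
\sum_t\PP_0(t\text{ is ambiguous})\ge\frac T2-2-\frac T4-(0.02+16\gamma)\frac T2-32\gamma T\ge\frac T8 .
\end{equation}

\paragraph{Step 4: ambiguity costs regret.} Fix a profile. On the event that $t$ is ambiguous, the density of $(x_1,u_1,\dots,x_t,u_t)$ with respect to $\PP_0$ is the product of the $\Lambda_t^{j,\chi}$ over the $m$ chosen pairs. In part (a), this uses the absence of earlier loud steps.

Now average over the profile, keeping only the profiles that choose the current slot $j$. The earlier groups contribute the factor $M_i$, and the later groups contribute $1$. Writing $\bar\E$ for the averaged expectation, we get
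\begin{align*}
\bar\E\norm{u_t-K_t^*x_t}^2
&\ge\E_0\Big[\one\{t\text{ is ambiguous}\}\,\frac{M_i}{2m}\sum_{\chi=\pm1}\Lambda_t^{j,\chi}\norm{u_t-K(\chi\delta)x_t}^2\Big]\\
&\ge\frac{c_1^2\delta^2}{16m}\,\PP_0(t\text{ is ambiguous}).
\end{align*}
The second step uses (iii)--(v) and the inequality $\norm{u-y}^2+\norm{u-y'}^2\ge\frac12\norm{y-y'}^2$.

Sum over $t$ and use \eqref{eq:amb}. Some fixed profile then satisfies
\[
\E\sum_{t\le T/2}\norm{u_t-K_t^*x_t}^2\ge c\,\frac{\delta^2T}m\ge c\,\frac{mT}H\ge c\,\Pi .
\]
If the expected regret on this plant exceeds $T$, we are done, because $\Pi\le T$. Otherwise Lemma~\ref{lem:conv} and $m\le\sqrt T$ give $\E\Reg(T)\ge c\,\Pi-C\sqrt T\log T$. \qed

\end{document}
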